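# An Elementary Stability Proof for Projection-based Control of Dissipative Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection-based controller (PBC) keeps its input-output pair in a sector by correcting its own dynamics. Chu, van den Eijnden and Heemels showed that such a controller globally asymptotically stabilizes a detectable, $(q,s,r)$-dissipative single-input single-output plant with a positive definite, radially unbounded storage function. Their conditions are that the sector satisfies a strict matrix inequality and that the remaining controller states are input-to-state stable. We give a short, self-contained proof of this theorem, including the existence of solutions, under the same assumptions. In particular, the unprojected vector fields need only be continuous. Solutions are obtained by clipping Euler steps to the sector, and convergence is obtained from the plant equation alone. No differential inclusion, viability theorem or invariance principle is needed.

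## 1 Introduction

Projection-based controllers (PBCs), such as the hybrid integrator-gain system (HIGS) [3], follow a given differential equation inside a sector and are corrected at its edges. The closed loop is discontinuous, and its constraint set is irregular at the apex of the sector. Chu, van den Eijnden and Heemels [1, Theorem 1] proved that this loop is globally asymptotically stable if the plant is detectable and dissipative, the sector is strictly matched to the supply rate, and the controller states other than the output are input-to-state stable (ISS).

The only earlier proof known to us is the one in [1], which rests on three other works. Local existence of solutions is taken from Heemels and Tanwani [2]. They compute the tangent cones and the Krasovskii regularization of the closed loop, apply a viability theorem, and show that the resulting Krasovskii solutions solve the original equation, with a separate case analysis at the apex. Completeness is obtained by a continuation argument from [3]. Convergence is obtained by verifying the hypotheses of Ryan's invariance principle for differential inclusions [4]. Recent results on projected passive systems [5] assume convex constraints and incremental passivity, and therefore do not cover this setting.

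The contribution of this paper is a proof that uses none of these results. It rests on two observations. First, the sector constraint confines one scalar state between two Lipschitz functions of the plant state. Clipping that state is a Lipschitz operation, so Euler polygons converge along a subsequence as in Peano's theorem. One inequality then identifies the limit as a solution, at the apex as well as elsewhere. Second, the controller output vanishes with the plant output. A limit of time shifts of the *plant* trajectory therefore solves the unforced plant equation, and no limit of the discontinuous dynamics is required in the convergence proof.

The individual techniques have a history. The clipped Euler step is Moreau's catching-up scheme [6] for a moving interval. Discrete-time HIGS use a similar step (see [7] and its references), and sweeping processes are related to extended projected dynamical systems in [8]. The one-sided conditions that we pass to the limit are those of the Skorokhod problem on a time-dependent interval [9]. The convergence step is the classical limit-set argument for detectable passive systems, as in Byrnes, Isidori and Willems [10], applied to the plant only. The bounds on solutions are those of [1]. All of these steps are proved below.

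Section 2 describes the closed loop, and Section 3 gives the conditions on the controller. Section 4 contains the proof. An example and conclusions follow in Sections 5 and 6.

## 2 System description and problem formulation

The setting is that of [1]. All norms on $\mathbb R^d$ are Euclidean.

### 2.1 Plant model

The plant is
$$
\dot x=f_p(x,u),\qquad y=G_px, \tag{1}
$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R$, $f_p$ is continuous and $G_p$ is a row vector.

**Definition 2.1.** The plant is *detectable* if the solutions of $\dot x=f_p(x,0)$ exist for all $t\ge0$, and those with $G_px\equiv0$ tend to zero.

**Definition 2.2.** The plant is *$(q,s,r)$-dissipative* if there are a $C^1$ function $V_p$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that, for all $x$ and $u$,
$$
\alpha_1(\|x\|)\le V_p(x)\le\alpha_2(\|x\|),\qquad
\frac{\partial V_p}{\partial x}f_p(x,u)\le qu^2+2suy+ry^2 . \tag{2}
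$$

**Assumption 1.** The plant (1) has the properties in Definitions 2.1 and 2.2.

### 2.2 Projection-based control

The controller has state $(z_1,z_2)\in\mathbb R\times\mathbb R^{m-1}$, input $y$ and output $z_1$, and the loop is closed by $u=-z_1$. With $\xi=(x,z_1,z_2)$, the unprojected closed-loop vector field is
$$
f(\xi)=\big(f_p(x,-z_1),\ f_1(z_1,z_2,G_px),\ f_2(z_1,z_2,G_px)\big),
$$
where $f_1$ and $f_2$ are continuous. For given $k_1<k_2$, the state is confined to the closed set
$$
\mathcal S=\{\xi\mid (z_1-k_1G_px)(z_1-k_2G_px)\le0\}=\{\xi\mid a(x)\le z_1\le b(x)\},
$$
where
$$
a(x)=\min\{k_1G_px,\,k_2G_px\},\qquad b(x)=\max\{k_1G_px,\,k_2G_px\}.
$$
The functions $a$ and $b$ are globally Lipschitz. With $\kappa=\max\{|k_1|,|k_2|\}$, we have
$$
|z_1|\le\kappa|y|\quad\text{on }\mathcal S. \tag{3}
$$

The tangent cone $T_{\mathcal S}(\xi)$ consists of the vectors $w$ for which $\xi+\tau_iw+o(\tau_i)\in\mathcal S$ along some sequence $\tau_i\downarrow0$. Corrections are allowed only in the controller directions $\mathcal E=\{0\}\times\mathbb R^m$. The closed loop is
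$$
\dot\xi=\Pi_{\mathcal S,\mathcal E}(\xi,f(\xi)), \tag{4}
$$
where
$$
\Pi_{\mathcal S,\mathcal E}(\xi,p)=\operatorname*{argmin}_{w\in T_{\mathcal S}(\xi),\ w-p\in\mathcal E}\|w-p\|. \tag{5}
$$
We call $w$ *admissible* if it meets the two constraints in (5). The minimizer exists and is unique [2, Sec. III-B], but the proof does not rely on this fact.

### 2.3 Problem formulation

We wish to establish the following property, with solutions as in Definition 4.1 below.

**Definition 2.3.** System (4) is *globally asymptotically stable* if:

- **(a)** every $\xi_0\in\mathcal S$ is the initial state of a solution on $[0,\infty)$, and every solution can be prolonged to $[0,\infty)$;
- **(b)** for each $\varepsilon>0$ there is $\delta>0$ such that every solution with $\|\xi(0)\|\le\delta$ satisfies $\|\xi(t)\|\le\varepsilon$ for all $t\ge 0$;
- **(c)** every solution on $[0,\infty)$ tends to zero.

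The last bound in (b) is misprinted as $\delta$ in the arXiv version of [1].

## 3 Design conditions for the controller

Two conditions are imposed in [1]. The first concerns the sector.

**Assumption 2.** For some $\lambda\ge0$,
$$
\begin{bmatrix}q&s\\ s&r\end{bmatrix}-\lambda\begin{bmatrix}1&\tfrac12(k_1+k_2)\\ \tfrac12(k_1+k_2)&k_1k_2\end{bmatrix}\prec0 .
$$

Let $-\mu<0$ be the largest eigenvalue of this matrix. Evaluating its quadratic form at $(u,y)=(-z_1,G_px)$ and using (2) gives, for all $\xi\in\mathcal S$,
$$
\frac{\partial V_p}{\partial x}f_p(x,-z_1)\le\lambda(z_1-k_1y)(z_1-k_2y)-\mu(z_1^2+y^2)\le-\mu y^2 . \tag{6}
$$

The second condition concerns the $z_2$-dynamics.

**Definition 3.1.** The system $\dot z_2=f_2(z_1,z_2,y)$ is *ISS with respect to $(z_1,y)$* if there are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma_1,\bar\gamma_2\in\mathcal K$ such that, for all measurable, essentially bounded inputs $z_1$ and $y$, its solutions satisfy
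$$
\|z_2(t)\|\le\bar\beta(\|z_2(0)\|,t)+\bar\gamma_1(\|z_1\|_\infty)+\bar\gamma_2(\|y\|_\infty),\qquad t\ge0. \tag{7}
$$

On a finite interval, (7) is applied by extending the inputs by zero.

## 4 Main results

We use two facts from real analysis. First, a Lipschitz function of one real variable is absolutely continuous, and hence differentiable almost everywhere. Second, by the Arzelà–Ascoli theorem, a sequence of functions $[0,\infty)\to\mathbb R^d$ with a common Lipschitz constant and bounded initial values has a subsequence that converges, uniformly on bounded intervals, to a Lipschitz function.

### 4.1 Existence of solutions

**Definition 4.1.** A *(Carathéodory) solution* of (4) is a locally absolutely continuous function $\xi$, defined on $[0,T]$ or $[0,\infty)$, that takes values in $\mathcal S$ and satisfies (4) almost everywhere.

We first replace $f$ by a bounded vector field $g$.

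**Lemma 1.** *Let $g=(g_x,g_1,g_2):\mathbb R^{n+m}\to\mathbb R^{n+m}$ be continuous and bounded. For every $\xi_0\in\mathcal S$, the equation $\dot\xi=\Pi_{\mathcal S,\mathcal E}(\xi,g(\xi))$ has a solution on $[0,\infty)$ with $\xi(0)=\xi_0$.*

*Proof.* **Construction.** The clipping map
$$
P(x,z_1,z_2)=\big(x,\ \min\{\max\{z_1,a(x)\},b(x)\},\ z_2\big)
$$
takes values in $\mathcal S$, fixes every point of $\mathcal S$, and is Lipschitz with some constant $L$. For a step size $h>0$, set
$$
\xi^0=\xi_0,\qquad \xi^{j+1}=P\big(\xi^j+hg(\xi^j)\big). \tag{8}
$$
Since $\xi^j=P(\xi^j)$, we have $\|\xi^{j+1}-\xi^j\|\le hL\sup\|g\|$. The polygons through the points $(jh,\xi^j)$ thus have a common Lipschitz constant. Along some sequence $h\to0$ they converge, uniformly on bounded intervals, to a Lipschitz function $\xi=(x,z_1,z_2)$ with $\xi(0)=\xi_0$. It takes values in $\mathcal S$, because $\mathcal S$ is closed and contains every $\xi^j$.

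**Passage to the limit.** The map $P$ lowers $z_1$ only if the image lies on the upper edge $z_1=b(x)$. Suppose that the limit satisfies $z_1<b(x)$ on an interval $[t,t']$. By uniform convergence, for small $h$ in the sequence, every step within $[t,t']$ ends strictly below the upper edge, so that $z_1^{j+1}-z_1^j\ge hg_1(\xi^j)$. Summing over these steps and letting $h\to0$ gives
$$
z_1(t')-z_1(t)\ge\int_t^{t'}g_1(\xi(\theta))\,d\theta .
$$
In the same way, the reverse inequality holds if $z_1>a(x)$ on $[t,t']$. Since $P$ never changes $x$ or $z_2$, the corresponding relations for these components are equalities on every interval.

Now fix $t>0$ at which the Lipschitz functions $\xi(\cdot)$, $a(x(\cdot))$ and $b(x(\cdot))$ are differentiable. Almost every $t$ qualifies. Dividing the above relations by $t'-t$ and letting $t'\downarrow t$, we find that at time $t$, with $g=g(\xi(t))$,
$$
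\dot x=g_x,\qquad \dot z_2=g_2,\qquad
\dot z_1<g_1\Rightarrow z_1=b(x),\qquad
\dot z_1>g_1\Rightarrow z_1=a(x). \tag{9}
$$

**Identification.** The vector $\dot\xi(t)$ is admissible, since the curve stays in $\mathcal S$ and $\dot x=g_x$. If $\dot z_1=g_1$, then $\dot\xi(t)=g$, which is the unique minimizer in (5).

Suppose that $\dot z_1<g_1$. By (9), the nonnegative function $b(x(\cdot))-z_1(\cdot)$ vanishes at $t$, so its derivative vanishes there too. Any admissible vector has the form $w=(\dot x(t),w_1,w_2)$, and there are points $\xi(t)+\tau_iw+o(\tau_i)$ in $\mathcal S$ with $\tau_i\downarrow0$. Their $x$-components equal $x(t+\tau_i)+o(\tau_i)$. As $b$ is Lipschitz,
$$
z_1(t)+\tau_iw_1\le b\big(x(t+\tau_i)\big)+o(\tau_i)=z_1(t)+\tau_i\dot z_1(t)+o(\tau_i). \tag{10}
$$
Hence $w_1\le\dot z_1<g_1$, and
$$
\|w-g\|^2=(g_1-w_1)^2+\|w_2-g_2\|^2\ge(g_1-\dot z_1)^2=\|\dot\xi(t)-g\|^2,
$$
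with equality only for $w=\dot\xi(t)$. Thus $\dot\xi(t)$ is the unique minimizer in (5). The case $\dot z_1>g_1$ is symmetric, with $a$ in place of $b$. ∎

**Remark 1.** The proof uses only that $a$ and $b$ are globally Lipschitz and that $a\le b$. This is why the apex, where $a(x)=b(x)$, needs no separate treatment.

### 4.2 Stability analysis

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold, and let the $z_2$-dynamics be ISS with respect to $(z_1,y)$. Then the closed loop (4) is globally asymptotically stable.*

*Proof.* **Bounds and part (b).** Every solution satisfies, almost everywhere,
$$
\dot x=f_p(x,-z_1),\qquad \dot z_2=f_2(z_1,z_2,y). \tag{11}
$$
The first equation follows from the choice of $\mathcal E$. For the second, note that $\mathcal S$ does not constrain $z_2$. Replacing the $z_2$-component of an admissible vector by $f_2$ therefore preserves admissibility, and any such change strictly reduces the distance to $f$.

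By (6) and (11), $V_p(x(t))$ is nonincreasing and
$$
V_p(x(t))+\mu\int_0^ty(\theta)^2\,d\theta\le V_p(x(0)). \tag{12}
$$
Put $\rho=\alpha_1^{-1}(\alpha_2(\|\xi(0)\|))$. Then (2), (3) and (7) give
$$
\|x(t)\|\le\rho,\qquad |z_1(t)|\le\kappa\|G_p\|\rho,
$$
$$
\|z_2(t)\|\le\bar\beta(\|\xi(0)\|,0)+\bar\gamma_1(\kappa\|G_p\|\rho)+\bar\gamma_2(\|G_p\|\rho).
$$
Adding these bounds yields a function $\sigma\in\mathcal K$, independent of the solution, such that
$$
\|\xi(t)\|\le\sigma(\|\xi(0)\|) \tag{13}
$$
on the domain of every solution. This proves (b).

**Part (a).** Given $\xi_0\in\mathcal S$, choose $R>\max\{\|\xi_0\|,\sigma(\|\xi_0\|)\}$ and apply Lemma 1 to
$$
g(\xi)=f\big(R\xi/\max\{R,\|\xi\|\}\big).
$$
This field is continuous and bounded, and it equals $f$ for $\|\xi\|\le R$. If the resulting solution reached norm $R$ at a first time $T$, it would solve (4) on $[0,T]$, contradicting (13). Hence it solves (4) on $[0,\infty)$. Any solution on an interval $[0,T]$ is prolonged by appending such a solution starting from $\xi(T)$.

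**Part (c).** Let $\xi$ be a solution on $[0,\infty)$. Then $V_p(x(t))$ decreases to some $c\ge0$, and $\int_0^\infty y^2<\infty$ by (12). By (11) and (13), $x$ is bounded and Lipschitz. Hence there are times $t_j\to\infty$ such that $x(t_j+\cdot)$ converges to a function $\bar x$, uniformly on bounded intervals. For every $t\ge0$,
$$
V_p(\bar x(t))=c,\qquad \int_0^t|G_p\bar x|^2=\lim_{j\to\infty}\int_{t_j}^{t_j+t}y^2=0 .
$$
So $G_p\bar x\equiv0$, and by (3), $z_1(t_j+\cdot)\to0$ uniformly on bounded intervals. Letting $j\to\infty$ in
$$
x(t_j+t)=x(t_j)+\int_0^tf_p\big(x(t_j+\theta),-z_1(t_j+\theta)\big)\,d\theta
$$
shows that $\dot{\bar x}=f_p(\bar x,0)$. Detectability gives $\bar x(t)\to0$, and therefore $c=V_p(0)=0$. By (2) and (3), $x(t)$, $y(t)$ and $z_1(t)$ all tend to zero.

Finally, (7) applied from time $T$ onwards gives
$$
\limsup_{t\to\infty}\|z_2(t)\|\le\bar\gamma_1\Big(\sup_{t\ge T}|z_1(t)|\Big)+\bar\gamma_2\Big(\sup_{t\ge T}|y(t)|\Big).
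$$
The right-hand side tends to zero as $T\to\infty$, which proves (c). ∎

**Remark 2.** Part (a) remains true if Definition 4.1 also admits intervals $[0,T)$ with $T<\infty$. On such an interval, (11) and (13) show that $x$, $z_2$, $a(x)$ and $b(x)$ are Lipschitz in time. Almost everywhere, $\dot z_1$ equals $f_1$ if $a(x)<z_1<b(x)$, and otherwise equals the derivative of $a(x)$ or $b(x)$, because the corresponding gap has a minimum. So $\xi$ is Lipschitz and extends to $[0,T]$.

## 5 Illustrative example

The mass-spring-damper loop of [1] shows how the construction behaves at the apex. The plant is
$$
\dot x_1=x_2,\qquad \dot x_2=-10x_1-0.01x_2+u,\qquad y=x_2,
$$
and the controller has $f_1=z_1-10z_2$, $f_2=-z_2+y$ and $(k_1,k_2)=(3.5,6)$. The plant is detectable, and it is $(0,\tfrac12,0)$-dissipative with $V_p=5x_1^2+\tfrac12x_2^2$. Assumption 2 holds with $\lambda=1/9.5$, and the $z_2$-dynamics is ISS. Theorem 1 therefore applies.

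Take $x(0)=0$, $z_1(0)=0$ and $z_2(0)=1$. The recursion (8) with $g=f$ gives $x^j=0$, $z_1^j=0$ and $z_2^j=(1-h)^j$. Its limit is $x=0$, $z_1=0$, $z_2=e^{-t}$. This trajectory stays at the apex for all time, although $f_1=-10e^{-t}$ points out of the sector. Here $\dot z_1=0>f_1$, and the lower-edge version of (10) shows that every admissible vector has $w_1\ge0$. The limit is thus a solution, by the same argument as at any other boundary point.

## 6 Conclusion

We have proved the stability theorem of [1], under its original assumptions and including the existence and prolongation of solutions, with two applications of the Arzelà–Ascoli theorem. The first, applied to clipped Euler polygons, produces solutions. The second, applied to time shifts of the plant state, yields convergence. The discontinuous dynamics never has to be regularized, and the tangent cones never have to be computed.
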